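# Failure and repair of Padé summation for exponential spiking neurons in the replica-mean-field limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the replica-mean-field (RMF) limit, an exponential Galves–Löcherbach neuron is driven by finitely many independent Poisson inputs. Yu and Taillefumier compute its firing rate by expanding in the base rate $h$ and summing the series with Padé approximants. We ask whether this procedure converges to the firing rate. We show that it does, in measure, if every Poisson input is inhibitory. If one input is excitatory, however weak, then no sequence of Padé approximants converges to the rate on any set of base rates with a positive accumulation point. The cause is a doubly exponential growth of the coefficients, for which we give an exact equivalent. Outside a discrete set of excitatory input rates, the two diagonals used in practice converge, but their limits differ at every $h>0$. As $h\to0$, the larger of their errors is smaller than any power of $h$, and we determine its logarithmic order. At strong drive, one limit behaves like a neuron without reset and the other like a neuron without input. Finally, we show that expanding in the input rates removes the obstruction for any mixture of excitation and inhibition.

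## Author summary

Mean-field theories reduce a spiking network to one calculation: the rate at which a neuron fires, given the rates of its inputs. For a standard stochastic neuron with synapses of finite size, this rate has been computed by assigning a value to a divergent series. We prove that when a synapse is excitatory, this method does not become exact as more terms are used. Its limiting error is minute at low spontaneous rates. Under strong drive, the error is large enough to erase a network state or to create a false one. We give a different series that can always be summed to the correct rate.

## Introduction

A few strong synapses can shape the response of a neuron, so it is useful to have network theories that keep synaptic events discrete. The RMF framework does this by routing spikes at random among infinitely many copies of a network [2,3]. Each neuron then receives Poisson inputs of finite size, and stationary network states are fixed points of a rate-transfer function.

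The difficulty is to evaluate that function. Explicit formulas exist for linear intensities [2] and for certain threshold neurons driven by shot noise [4,5]. For exponential Galves–Löcherbach (EGL) neurons, Yu and Taillefumier [1] obtained a formal resolvent series in the base rate. Their computations indicated that it diverges under strong excitation and has a positive radius of convergence under inhibition or weak excitation. They summed it with Padé approximants, found good agreement with simulations over a wide range of parameters, and observed failures under strong excitation. To our knowledge, it has not been asked whether the approximants tend to the firing rate.

Here, we answer this question. The answer depends only on whether some Poisson input is excitatory. We also describe the limits that the approximants do reach, and we provide a summable replacement for the series.

Padé diagonals with distinct limits are classical for indeterminate Stieltjes series [6,7], and that theory has been extended to indefinite moment problems [8]. In quantum mechanics, indeterminacy explains why Padé summation succeeds for the quartic oscillator [9] and fails for the octic one [10]. For the EGL series, neither the growth of the coefficients nor a moment representation was known. The firing rate must also be distinguished from every limit of the Padé table. We achieve this by showing that the high-order remainders of the true rate are linearly independent in a strong sense. Our use of rapidly varying coefficients to control Hankel matrices follows ideas of Boas [11] and Lubinsky [12].

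We first recall the model and its series, and then set up the approximants. Next, we state the results and discuss their scope. All proofs are in S1 Appendix.

## Modeling and theory

### Exponential neurons with Poisson inputs

The neuron of [1] has base rate $h$, excitability $a$ and relaxation time $\tau$. It receives a finite nonempty set of Poisson inputs with rates $\beta_j>0$ and weights $\mu_j\neq0$. We use the dimensionless parameters
$$z=h\tau,\qquad b_j=\tau\beta_j,\qquad w_j=a\mu_j,\qquad w=\max_j w_j .$$
After a spike, and with time in units of $\tau$, the rescaled internal variable follows
$$dX_t=(\gamma-X_t)\,dt+\sum_j w_j\,d\Pi_j(t),\qquad X_0=0. \tag{1}$$
The $\Pi_j$ are independent Poisson processes of rates $b_j$. The drift $\gamma\in\mathbb R$ represents the background drive of [1] and does not count as an input. The neuron spikes with intensity $ze^{X_t}$ and then resets to zero. By the renewal theorem, its stationary rate $\beta$ satisfies
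$$\frac1{\tau\beta}=\int_0^\infty \mathbb E\,e^{-zI_t}\,dt,\qquad I_t=\int_0^t e^{X_s}ds, \tag{2}$$
where $X$ solves (1) without reset.

### The resolvent series

Define
$$V(u)=\gamma u+\sum_j b_j(e^{w_ju}-1),\qquad \Phi(u)=\int_0^u\frac{V(v)}v\,dv,\qquad q(u)=e^{\Phi(u)-\Phi(1)}. \tag{3}$$
The function $\Phi$ is strictly convex, since $\Phi''(u)=\sum_j b_j\int_0^{w_j}ve^{uv}dv$. If $w>0$, then
$$\Phi^{(r)}(u)\asymp e^{wu}/u\qquad(u\to\infty,\ 0\le r\le3). \tag{4}$$
The iterated kernels of [1] give the coefficients
$$c_n=(\mathcal R^nQ_0)(-1),\qquad Q_0(u)=\frac{q(u+1)-1}{u},\qquad \mathcal Rg(u)=\frac{q(u+1)}u\int_1^{u+1}\frac{g(v)}{q(v)}\,dv. \tag{5}$$
With $y=-z$, the exact quantity and its formal expansion are
$$f(y)=1-\frac h\beta,\qquad \hat f(y)=\sum_{n\ge0}c_ny^n. \tag{6}$$
Keeping only $c_0=1-q(0)$ gives the no-reset rate $he^{\Phi(1)}$.

## Mathematical methods

### Padé approximants

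The approximant $[L/N]$ is the unique rational function $p_1/p_2$ such that $\deg p_1\le L$, $\deg p_2\le N$, $p_2\ne0$ and $p_2\hat f-p_1=O(y^{L+N+1})$. Put $J=L-N$ and $S_n(y)=\sum_{m\le n}c_my^m$, with $c_m=0$ for $m<0$. Writing $p_2=\sum_{k=0}^Nd_ky^{N-k}$, the definition becomes
$$\sum_{k=0}^N c_{J+l+k}\,d_k=0\qquad(1\le l\le N), \tag{7}$$
$$[L/N]=\frac PD,\qquad D(y)=\sum_kd_ky^{-k},\qquad P(y)=\sum_kd_ky^{-k}S_{J+k}(y). \tag{8}$$
The scheme of [1] alternates between $[N-1/N]$ and $[N/N]$. It stops when they differ by less than a tolerance.

### Classical tools

We use the following results.

- **Nuttall–Pommerenke theorem** [13]. If a function is meromorphic on $\mathbb C$ and holomorphic at $0$, its approximants $[N/N]$ and $[N-1/N]$ converge to it in capacity on compact sets. In particular, they converge in Lebesgue measure on bounded real intervals.
- **Fredholm theory** [14, III.6.26 and VII.1.9]. If $K$ is a compact operator, then $(I-yK)^{-1}$ is meromorphic on $\mathbb C$. If $K(b)$ is a holomorphic family of compact operators on a disc, then $I-K(b)$ is either nowhere invertible or invertible off a discrete set.
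- **Stieltjes' theorem** [6]. If all finite sections of $(s_{l+k})$ and $(s_{l+k+1})$ are positive definite, then the $s_n$ are the moments of a positive measure on $[0,\infty)$ with infinite support.
- **Mittag-Leffler summation** [15, Theorem 32]. If $\sum T_n\kappa^n$ continues holomorphically along $[0,\kappa]$, its value at $\kappa$ is $\lim_{\delta\downarrow0}\sum T_n\kappa^n/\Gamma(1+\delta n)$.

## Results

### Divergence of the resolvent series

**Theorem 1.** *If $w>0$, then as $n\to\infty$,*
$$c_n=\frac{q(0)\,q(n+1)}{n!\,\prod_{k=1}^n\big(\Phi'(n+1)-\Phi'(k)\big)}\,\Big(1+O(n^8e^{-wn})\Big). \tag{9}$$
*In particular,*
$$\log c_n=\Phi(n+1)+O(n^2)\asymp e^{wn}/n, \tag{10}$$
*and $\hat f$ has radius of convergence zero.*

Thus the positive radius observed for weak excitation in [1, Fig. 2c] is a low-order effect. In that example $w=0.03$, and the growth (10) sets in only when $wn$ is large.

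The divergent coefficients nevertheless retain detailed information about the synapses.

**Corollary 2.** *Consider two models, each with an excitatory input and with inputs of equal weight merged. If they have the same sequence $(c_n)$, then they have the same excitatory pairs $(w_j,b_j)$ and the same values of*
$$\gamma,\qquad \sum_{w_j<0}b_j,\qquad \sum_{w_j<0}b_j\log|w_j|.$$
*If each has at most one inhibitory weight, they therefore have the same function $f$.*

### A sharp criterion for Padé summability

**Theorem 3.**

*(a) If all $w_j<0$, then $f$ extends to a meromorphic function on $\mathbb C$ that is holomorphic at $0$ with Taylor series $\hat f$. The approximants $[N/N]$ and $[N-1/N]$ converge to $1-h/\beta$ in measure on every bounded interval of base rates.*

*(b) If some $w_j>0$, then no sequence $[L_\nu/N_\nu]$ converges pointwise to $1-h/\beta$ on a set of base rates with an accumulation point in $(0,\infty)$.*

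Part (a) proves, for inhibitory inputs, a meromorphic dependence on $h$ of the kind suggested in [1]. Part (b) covers every path through the Padé table and has no exceptional parameters.

### The two limits of the approximants

**Theorem 4.** *Suppose $w_1>0$, and fix $\gamma$, all weights, and all $b_j$ with $j\ne1$. There is a bounded set $B\subset(0,\infty)$, with no accumulation point in $(0,\infty)$, such that the following hold for $b_1\notin B$.*

*(a) At every $y\in\mathbb C\setminus\{0\}$, the limits*
$$f_0(y)=\lim_N\,[N/N](y),\qquad f_{-1}(y)=\lim_N\,[N-1/N](y)$$
*exist in the Riemann sphere and are different. Both are meromorphic on $\mathbb C\setminus\{0\}$.*

*(b) As $z\downarrow0$,*
$$\max_{J\in\{0,-1\}}|f_J(-z)-f(-z)|=z^{(1+o(1))\,w^{-1}\log\log(1/z)}. \tag{11}$$

*(c) Let $\beta^{(J)}=h/(1-f_J(-z))$ be the rates that these limits predict. For fixed $z$, as $b_1\to\infty$,*
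$$\beta^{(0)}\sim he^{\Phi(1)},\qquad \beta^{(-1)}\to h. \tag{12}$$
*The true rate satisfies $\beta\to\infty$ and $\beta=o(b_1)$.*

By Theorem 3(b), each limit is correct only on a discrete set of base rates. By part (a), a tolerance below the gap between the limits is met at only finitely many orders. Part (b) shows how the method can still be very accurate.

Part (c) describes its breakdown. Since $\Phi(1)$ grows linearly in $b_1$, one predicted rate grows exponentially while the other stays bounded. This affects the network equations.

**Corollary 5.** *Let $\gamma=0$, and let $\mathcal F$ be the rate-transfer function for a single input of fixed weight $w>0$. Consider the RMF equation $\beta=\mathcal F(K\beta)$ of a homogeneous network with in-degree $K$. It has a solution, and its smallest solution tends to infinity with $K$. For large $K$, replacing $\mathcal F$ by $\beta^{(0)}$ leaves no solution $\beta\ge h$. Replacing $\mathcal F$ by $\beta^{(-1)}$ creates a solution that tends to $h$.*

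### Expansion in the input rates

The obstruction depends on the choice of expansion parameter. Fix $z>0$ and replace every $b_j$ by $\kappa b_j$. With $\phi_t(x)=\gamma+(x-\gamma)e^{-t}$, define
$$Ug(x)=\int_0^\infty \exp\Big(-z\int_0^te^{\phi_s(x)}ds\Big)\,g(\phi_t(x))\,dt,\qquad Wg(x)=\sum_jb_j\big(g(x+w_j)-g(x)\big).$$
Set $T_n=[U(WU)^n1](0)$. Like the $c_n$, these numbers are obtained by iterating a one-dimensional integral operator.

**Theorem 6.** *For weights of arbitrary signs, $\sum_nT_n\kappa^n$ has a positive radius of convergence and continues meromorphically to $\mathbb C$. The continuation has no poles on $[0,\infty)$, where it equals $1/(\tau\beta(\kappa))$. Hence its approximants $[N/N]$ and $[N-1/N]$ converge to $1/(\tau\beta)$ in measure on bounded intervals of $\kappa\ge0$. Moreover, for every $\kappa\ge0$,*
$$\frac1{\tau\beta(\kappa)}=\lim_{\delta\downarrow0}\sum_{n\ge0}\frac{T_n\kappa^n}{\Gamma(1+\delta n)}. \tag{13}$$

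## Discussion

### Origin of the obstruction

The factor $e^{\Phi(n+1)}$ that dominates (9) is the $(n+1)$th stationary moment of $e^X$ for a neuron that never resets. Expanding in $h$ therefore gives enormous weight to upward excursions that a spike would have interrupted. The expansion in $\kappa$ keeps the spiking intensity inside the operator $U$, which suppresses these excursions at every order.

### Scope and limitations

Our results concern the limit of infinite order and do not contradict the agreement with simulations reported in [1]. Estimate (11) is asymptotic and gives no numerical error bound at given parameters. We have not determined whether $B$ can be nonempty, although Theorem 3(b) applies there as well. The Padé convergence in Theorems 3(a) and 6 is in measure, which allows spurious poles. We have not tested the numerical efficiency of the new expansion.

## Supporting information

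### S1 Appendix. Proofs

Constants $C$ may depend on the inputs and may change from line to line. Sections B, C and D assume $w>0$.

#### A. Exact remainders

Campbell's formula gives $\mathbb Ee^{uX_t}=e^{\Phi(u)-\Phi(ue^{-t})}$, which is bounded in $t$. Jensen's inequality gives $(I_t/t)^{-4}\le t^{-1}\int_0^te^{-4X_s}ds$. Using $e^{-2x}\le Cx^{-4}$ and Cauchy–Schwarz, we obtain, for $\operatorname{Re}z>0$,
$$|\mathbb Ee^{uX_t-zI_t}|\le C\min\{1,(t\operatorname{Re}z)^{-2}\}. \tag{S1}$$
This bound is locally uniform in $u\in\mathbb C$ and in the input rates. Hence
$$\Lambda(u)=z\int_0^\infty\mathbb Ee^{uX_t-zI_t}\,dt$$
is entire in $u$ and holomorphic in $\operatorname{Re}z>0$. It is locally bounded in $u$, uniformly in $z>0$. For $z>0$, it is positive and log-convex on $\mathbb R$, with $\Lambda(0)=h/\beta$ and $\Lambda(1)=1$.

By Dynkin's formula, $m_t(u)=\mathbb Ee^{uX_t-zI_t}$ satisfies $\partial_tm_t=Vm_t-u\partial_um_t-zm_t(u+1)$. Integrating in $t$ gives the delay equation of [1]:
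$$u\Lambda'(u)-V(u)\Lambda(u)+z\big(\Lambda(u+1)-1\big)=0. \tag{S2}$$
With $H(u)=(\Lambda(u+1)-1)/u$, this integrates to
$$\frac{\Lambda(u)}{q(u)}=1-z\int_1^u\frac{H(v)}{q(v)}\,dv. \tag{S3}$$
Thus $H=Q_0+y\mathcal RH$. Since $f(y)=H(-1)$, iteration gives
$$f(y)=S_{n-1}(y)+y^ne_n(z),\qquad e_n=(\mathcal R^nH)(-1),\qquad e_n=c_n-ze_{n+1}. \tag{S4}$$
Each $e_n$ is bounded on $z>0$. So $f$ is holomorphic on $\operatorname{Re}y<0$ and has asymptotic expansion $\hat f$ as $y\uparrow0$.

Let $\Psi(u)=\Phi(u+1)-\Phi(u)$, an increasing function. For $n\ge1$, unfolding (5) gives
$$(\mathcal R^ng)(-1)=q(0)\int e^{\Psi(u_1)+\dots+\Psi(u_{n-1})}\,\frac{g(u_n)}{q(u_n)}\,\frac{du_1\cdots du_n}{u_1\cdots u_{n-1}}, \tag{S5}$$
over the domain $0<u_1<1$, $1<u_{k+1}<u_k+1$. On this domain $u_k\le k$, and $du_1\cdots du_n/(u_1\cdots u_{n-1})$ is a probability measure. Therefore
$$|(\mathcal R^ng)(-1)|\le q(0)\,q(n)\sup_{1\le u\le n}\frac{|g(u)|}{q(u)}\qquad(n\ge2). \tag{S6}$$

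#### B. Proofs of Theorem 1 and Corollary 2

Apply (S5) to $Q_0(u)=q(u+1)/u-1/u$. The term $-1/u$ contributes $O(q(n))$ by (S6). The other term contributes $q(0)$ times
$$\int e^{\Psi(u_1)+\dots+\Psi(u_n)}\,\frac{du_1\cdots du_n}{u_1\cdots u_n}.$$
Substitute $u_k=k-s_k$, where $s_k=t_1+\dots+t_k$ and $t_k>0$. Put
$$\lambda_k=\Phi'(n+1)-\Phi'(k)=\sum_{m=k}^n\Psi'(m),\qquad \varepsilon=n^3/\lambda_n.$$
By (4), we have $\lambda_n\asymp e^{wn}/n$, $\lambda_n\le\lambda_k\le C\lambda_n$, and $|\Psi''|\le C\lambda_n$ on $[0,n]$.

For large $n$, the whole simplex $s_n\le\varepsilon$ lies in the domain. On it, $\prod u_k=n!\,(1+O(n\varepsilon))$, and Taylor's formula gives
$$\sum_k\Psi(u_k)=\log q(n+1)-\sum_k\lambda_kt_k+O(n\lambda_n\varepsilon^2).$$
The error term is $O(n^8e^{-wn})$. Independent exponential variables of rates $\lambda_k$ have sum larger than $\varepsilon$ with probability at most $ne^{-n^2}$. The simplex therefore contributes the right side of (9).

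On $s_n>\varepsilon$, we have $\Psi(u_n)\le\Psi(n)-n^3/2$. This region contributes at most $Cq(n+1)e^{-n^3/2}$. Since $n!\prod\lambda_k=e^{O(n^2)}$, both this contribution and $O(q(n))$ are absorbed in the error of (9). This proves Theorem 1.

We also need the following extension. If $w_1>0$, then **the relative error in (9) tends to zero uniformly for complex $b_1$ in a small disc about any positive value**. Indeed, bound each error above by its modulus, which replaces $b_1$ by $\operatorname{Re}b_1$ in the exponentials. We have $|\lambda_k|\le\rho\operatorname{Re}\lambda_k$ with $\rho=|b_1|/\operatorname{Re}b_1$. The relative error is thus $O(n^8\rho^ne^{-wn})$, and we choose the disc so that $\rho\le e^{w/2}$.

For Corollary 2, an excitatory input contributes to $\Phi(u)$ a term asymptotic to $b_je^{w_ju}/(w_ju)$. The drift and the inhibitory inputs contribute
$$\gamma u-\sum_{w_j<0}b_j\big(\log(|w_j|u)+\gamma_E\big)+o(1),$$
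where $\gamma_E$ is Euler's constant. Suppose $\Phi$ and $\tilde\Phi$ give the same coefficients. Then $c_0$ gives $\Phi(1)=\tilde\Phi(1)$, and (10) gives $\Phi(n)-\tilde\Phi(n)=O(n^2)$. The excitatory inputs must coincide, as one sees from the largest weight at which they would differ.

Now $\Phi'-\tilde\Phi'$ is bounded on $[1,\infty)$, so the ratio of the two products in (9) tends to $1$. Hence $\Phi(n)-\tilde\Phi(n)\to0$, which identifies the three remaining quantities. ∎

#### C. Hankel estimates

Put $\omega_n=\max(1,|c_n|)^{1/2}$ and
$$A^{(J)}_{lk}=\frac{c_{J+l+k}}{\omega_{J+2l}\,\omega_{J+2k}}\qquad(l,k\ge0).$$

**Lemma 7.** *Fix $J_0\in\mathbb Z$. For $J\ge J_0$ and $l<k$,*
$$|A^{(J)}_{lk}|\le Ce^{-(J+2k)^2}. \tag{S7}$$
*There is $n_1$ such that, for every nonzero solution of (7) with $J\ge J_0$, the maximum of $\omega_{J+2k}|d_k|$ occurs at $k=0$ or at some $k$ with $J+2k<n_1$. For each $y\ne0$, we have $[L/N](y)\to\infty$ as $L-N\to+\infty$.*

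*These statements hold for any sequence with $\log|c_n|=\Phi(n+s)+O(n^2)$ for a fixed $s$.*

*Proof.* Let $n=J+2k$. Up to an error $O(1+n^2)$, the quantity $\log|A^{(J)}_{lk}|$ is at most
$$\Phi(J+l+k+s)-\tfrac12\Phi(J+2l+s)-\tfrac12\Phi(n+s).$$
By convexity, this is largest for $l=k-1$. There it is at most $-\frac12\min_{[n+s-2,\,n+s]}\Phi''$. Now (4) gives (S7).

Equation (7) says that $\sum_kA^{(J)}_{lk}\,\omega_{J+2k}d_k=0$ for $1\le l\le N$. When $J+2l$ is large, $|A^{(J)}_{ll}|=1$, and the other entries of the row have moduli summing to less than $1$. The maximum cannot occur at such an index $l$.

For large $J$, we may therefore take $d_0=1$ and $|d_k|\le\omega_J/\omega_{J+2k}$. Then (S7) gives $|d_kc_{J+k}|\le C|c_J|e^{-(J+2k)^2}$ for $k\ge1$. Since $|c_n/c_{n-1}|\to\infty$, we have $S_n(y)\sim c_ny^n$. Hence $D\to1$ and $P\sim c_Jy^J\to\infty$ in (8). ∎

We also record a tail bound. For fixed $J$, there is $C_0$ such that
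$$\max\{q(k+m+1),\,\omega_{k+m}^2\}\le e^{-k^2}\omega_{J+2k}\qquad(k\ge|m|+C_0). \tag{S8}$$
Indeed, for large $C_0$, (4) gives $\Phi(k+m+1)\le\frac14\Phi(J+2k+1)$ in this range, and (S8) follows from (10). Whenever $|d_k|\le C/\omega_{J+2k}$, this bound justifies dominated convergence in (7) and (8), locally uniformly in $y\ne0$.

#### D. Independence of the remainders

**Lemma 8.** *For $0<z\le1$ and $n\ge2$,*
$$|e_n(z)|\le Cq(n+1),\qquad |e_n(z)|\le Cz^{-1/2}e^{wn/2}\,q(n+\tfrac12). \tag{S9}$$

*Proof.* Positivity of $\Lambda$ gives $H(v)\ge-1/v$ for $v\ge1$. Since $\int_1^\infty dv/(vq(v))<\infty$, (S3) yields $\Lambda\le Cq$ on $[1,\infty)$. Thus $|H(u)|\le Cq(u+1)$ there, and (S6) gives the first bound.

For $u\ge3/2$, convexity gives $\Lambda'(u)\ge(\Lambda(u)-1)/(u-1)\ge-2$. Then (S2) gives $z\Lambda(u+1)\le Ce^{wu}q(u)$. For $u\ge1$, log-convexity now yields
$$\Lambda(u+1)^2\le\Lambda(u+\tfrac12)\,\Lambda(u+\tfrac32)\le Cz^{-1}e^{wu}q(u+\tfrac12)^2.$$
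The ratio $q(u+\frac12)/q(u)$ is increasing, so (S6) gives the second bound. ∎

**Lemma 9.** *Let $\chi_n=e_n/c_n$. For all sufficiently large $i$, the following holds. If $\sum_{n\ge i}|a_n|<\infty$ and $\sum_{n\ge i}a_n\chi_n(z)=0$ for all $0<z\le1$, then all $a_n$ vanish.*

*Proof.* Put $z_m=c_m/c_{m+1}$. By (10), $z_m>0$ for large $m$, and $z_{m+1}/z_m\to0$. By (S9),
$$|\chi_{m+1}(z_m)|\le\frac{Ce^{wm/2}q(m+\frac32)}{\sqrt{c_mc_{m+1}}}
=\exp\Big(\Phi(m+\tfrac32)-\tfrac{\Phi(m+1)+\Phi(m+2)}2+O(m^2)\Big).$$
This tends to zero by (4). Let $\delta=1/40$. Take $i$ so large that, for all $m\ge i$,
$$0<z_m\le1,\qquad z_{m+1}\le\delta z_m,\qquad |\chi_{m+1}(z_m)|\le\delta.$$

By (S4), $\chi_n(z)=1-(z/z_n)\chi_{n+1}(z)$. At $z=z_m$, this gives $|\chi_m-1|\le\delta$. Downward induction gives $|\chi_n-1|\le2\delta^{m-n}$ for $i\le n<m$. Upward induction gives $|\chi_{n+1}|\le2\delta^{n-m}$ for $n>m$. Hence
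$$\sum_{n\ge i}\big|\chi_n(z_m)-\mathbf 1_{\{n\le m\}}\big|\le10\delta=\tfrac14 .$$
Evaluating the assumed relation at $z_m$ shows that $|\sum_{n=i}^ma_n|\le\frac14\|a\|_\infty$ for every $m\ge i$. Taking differences gives $\|a\|_\infty\le\frac12\|a\|_\infty$, so $a=0$. ∎

#### E. Proof of Theorem 3

**Part (a).** Here $\Phi'\le\gamma$ and $X_t\le\gamma^+=\max(\gamma,0)$. Put $\sigma=1+\gamma^+$. Consider the Banach space of continuous functions on $[1,\infty)$ with finite norm $\sup_ue^{-\sigma u}|g(u)|$. It contains $Q_0$ and $H$, and
$$|\mathcal Rg(u)|\le\frac{\|g\|}u\int_1^{u+1}e^{\gamma(u+1-v)+\sigma v}dv\le\frac{e^{\sigma(u+1)}}u\,\|g\|.$$
The image of the unit ball is equicontinuous on compact intervals. Together with the factor $1/u$, this shows that $\mathcal R$ is compact.

By (S6), $g\mapsto(\mathcal R^2g)(-1)$ is a bounded functional. By (S4), off a discrete set,
$$f(y)=c_0+c_1y+y^2\big(\mathcal R^2(I-y\mathcal R)^{-1}Q_0\big)(-1).$$
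The right side is meromorphic on $\mathbb C$, with Taylor series $\hat f$. The Nuttall–Pommerenke theorem completes the proof.

**Part (b).** Suppose that such a sequence exists. After passing to a subsequence, $J=L-N$ tends to $+\infty$, tends to $-\infty$, or is constant. Lemma 7 excludes the first case.

*Case $J\to-\infty$.* Write $\hat f=y^rg$ with $g=\sum g_ny^n$ and $g_0\ne0$, and write $1/g=\sum\tilde g_ny^n$. We use a standard argument for rapidly growing series (see [16]). With $\bar g_n=\max(1,|g_n|)$, convexity and (10) give $\sum_{k=1}^{n-1}\bar g_k\bar g_{n-k}=o(\bar g_n)$. The recursion
$$g_0\tilde g_n=-g_n/g_0-\sum_{k=1}^{n-1}g_k\tilde g_{n-k}$$
then gives $|\tilde g_n|\le C\bar g_n$ by induction, and hence $\tilde g_n\sim-g_n/g_0^2$. So Lemma 7 applies to $1/g$.

By the definition of the approximants, $[L/N]_{\hat f}=0$ if $L<r$, and otherwise
$$[L/N]_{\hat f}=\frac{y^r}{[N/(L-r)]_{1/g}}.$$
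The sequence therefore tends to zero. The identity theorem forces $f=0$, which contradicts its asymptotic expansion.

*Case $J$ constant.* If $N$ is bounded along a subsequence, then $f$ is rational. Its asymptotic expansion then converges, contrary to Theorem 1. So $N\to\infty$.

Normalize the solutions of (7) by $\max_k\omega_{J+2k}|d_k|=1$, and extract a coordinatewise convergent subsequence. By Lemma 7, the maximum is attained at a bounded index, so the limit $d$ is **nonzero**. By (S8),
$$\sum_{k\ge0}d_kc_{k+m}=0\qquad(m>J), \tag{S10}$$
and the functions in (8) converge to the corresponding infinite series $P$ and $D$.

For $i>\max(J,0)$, (S10) gives $\sum_kd_ky^{-k}(S_{k+i-1}-S_{k+J})=0$. Combining this with (S4), we get
$$f(y)D(y)-P(y)=y^i\sum_{k\ge0}d_k\,e_{k+i}(z). \tag{S11}$$
The left side vanishes on the assumed convergence set, and hence for all $z>0$. Lemma 9, applied to the summable sequence $a_n=d_{n-i}c_n$ with $i$ large, gives $d=0$. This is a contradiction. ∎

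#### F. Proofs of Theorem 4 and Corollary 5

By (10) and (S7), the entries of $A^{(J)}-I$ are absolutely summable. This operator is therefore compact on $\ell^2$, and it is the norm limit of its finite sections. Let $B$ be the set of $b_1$ for which at least one of $A^{(0)},A^{(1)},A^{(2)}$ is not invertible. We establish the properties of $B$ after parts (a) and (c).

**Part (a).** Let $b_1\notin B$ and $J\in\{0,-1\}$, and set $d_0=1$. In the unknowns $\hat d_k=\omega_{J+2k}d_k$, $k\ge1$, system (7) is a finite section of
$$A^{(J+2)}\hat d=-v,\qquad v_k=c_{J+k}/\omega_{J+2k}. \tag{S12}$$
Here $v\in\ell^2$ by (S7). The finite systems are solvable for large $N$, and their solutions converge in $\ell^2$ to the solution of (S12). Hence the functions in (8) converge to functions $P_J,D_J$ holomorphic on $y\ne0$. The limits satisfy (S10) and (S11).

For the polynomial pairs defining $[N/N]$ and $[N-1/N]$, the cross difference has degree at most $2N$ and is $O(y^{2N})$. It is thus a multiple of $y^{2N}$. Reading off its leading coefficient and letting $N\to\infty$ gives
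$$P_0D_{-1}-P_{-1}D_0=\Delta,\qquad \Delta=\sum_kd_kc_k, \tag{S13}$$
where $d$ is the limit for $J=0$. If $\Delta=0$, then (S10) also holds for $m=0$, which gives a nonzero vector in the kernel of $A^{(0)}$. So $\Delta\ne0$. By (S13), $P_J$ and $D_J$ have no common zero, and the quotients $f_J=P_J/D_J$ differ everywhere.

**Part (c).** Write $b=b_1$. In this part, constants are independent of $b$ and $n$. For large $b$, we have $\Phi'\ge1$ on $[0,\infty)$, so $0<Q_0(u)\le\Phi'(u+1)q(u+1)$ there. Then (S5) gives
$$c_n\le q(0)\,\Phi'(n+1)\,q(n+1)\qquad(n\ge1).$$

For a lower bound, restrict the integral to $0<t_k<\varepsilon'=1/(2n^2\Phi'(n+1))$, in the variables of Section B. On this cube, $\sum_k(\Psi(k)-\Psi(u_k))\le\frac12$ and $q(u_n+1)\ge e^{1/2}$. Hence $c_n\ge C^{-1}q(0)q(n+1)(\varepsilon')^n/n!$.

Put $c_0^*=q(0)$ and $c_n^*=c_n$ for $n\ge1$. The two bounds give
$$\log c_n^*=\Phi(n+1)-2\Phi(1)+O(n^2+n\log b)\qquad(n\ge0).$$
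Also, $\Phi''(u)\ge C^{-1}b(1+u^2)$ for $u\ge0$. The convexity argument of Lemma 7 gives $\eta>0$ such that, for large $b$,
$$\frac{c_{J+l+k}}{\sqrt{c^*_{J+2l}\,c_{J+2k}}}\le e^{-\eta b(J+2k)}\quad(J\ge0,\ l<k),\qquad \frac{c_n}{c_{n-1}}\ge e^{\eta bn}\quad(n\ge1). \tag{S14}$$
For the second inequality, $c_0\le1$ and monotonicity of $\Phi$ show that the logarithm of the ratio is at least $\Phi(n+1)-2\Phi(n)+\Phi(n-1)-O(n^2+n\log b)$.

Since $c_0\to1$, (S14) implies $\|A^{(J)}-I\|\to0$ for $J=0,1,2$. In particular, $B$ is bounded. Moreover, (S12) gives $|d_k|c_{J+k}\le2\|v\|v_k$ for $k\ge1$.

For $J=0$, (S14) gives $v_k\le\sqrt{q(0)}\,e^{-2\eta bk}$. For $J=-1$, it gives
$$v_k^2=\frac{c_{k-1}^2}{c_{2k-2}}\cdot\frac{c_{2k-2}}{c_{2k-1}}\le e^{-\eta bk}.$$
The $c_n$ are increasing and at least $\frac12$. Substituting in (8), we find for fixed $y\ne0$ that
$$D_0\to1,\qquad D_{-1}\to1,\qquad P_0-c_0D_0=o(q(0)),\qquad P_{-1}\to0.$$
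Thus $1-f_0\sim q(0)$ and $1-f_{-1}\to1$, which is (12).

For the true rate, couple the inputs so that increasing $b$ adds excitatory events. Then $I_t\uparrow\infty$ almost surely for each $t>0$, and (2) gives $\beta\to\infty$. Before the $m$th input event, the spiking intensity is at most $ze^{\gamma^++mw}$, independently of $b$. The mean interspike interval is therefore at least $(m-o(1))/b$ for every fixed $m$. Hence $\beta=o(b)$.

**The exceptional set.** On a small complex disc about any $b_1>0$, the extension of Theorem 1 shows that $c_n\ne0$ for all $n\ge n_0$. Replace $\omega_n$ by a holomorphic square root of $c_n$ for $n\ge n_0$, and by $1$ otherwise. For real $b_1$, this does not affect invertibility. Bound (S7) holds uniformly on the disc, so $A^{(J)}-I$ becomes a holomorphic family of compact operators.

By Fredholm theory, the accumulation points of the values where $A^{(J)}$ is not invertible form an open and closed subset of $(0,\infty)$. This subset omits all large $b_1$, so it is empty.

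**Part (b).** Fix $b_1\notin B$ and $J\in\{0,-1\}$, and put
$$E(x)=\sum_kd_kx^k,\qquad r=1/z,\qquad \ell=\frac{\log r\,\log\log r}{2w},\qquad m=\Big\lfloor\frac{\log\log r}{2w}\Big\rfloor.$$
Then $D_J(-z)=E(-r)$. By (4) and (10), both $\log q(2m+C)$ and $\log c_{2m+C}$ are $O(\log r)$ for each fixed integer $C$. We show in three steps that
$$\log|E(-r)|\sim\ell. \tag{S15}$$

First, $|d_k|\le C/\omega_{J+2k}$. For fixed $\epsilon>0$ and large $r$, this is at most $C(2r)^{-k}$ when $k\ge(1+\epsilon)m$. Hence $\log\max_{|x|=r}|E|\le(1+o(1))\ell$.

Second, fix $i\ge1$ so large that $c_n$ is increasing and at least $1$ for $n\ge i$, and that $A^{(i)}$ and $A^{(i+1)}$ have off-diagonal row sums at most $\frac12$. Let $l$ maximize $\omega_{i+2l}|d_l|$ over $l<m$. This maximum is at least $1$. Equation (S10) with index $i+l$, divided by $\omega_{i+2l}$, then gives
$$\tfrac12\le\sum_{k\ge m}|d_k|\,c_{i+m+k}.$$
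By (S8), the terms with $k\ge m+i+C_0$ sum to $o(1)$. So some $k\in[m,m+i+C_0]$ has $|d_k|\ge r^{-C}$. Cauchy's inequality gives $\log\max_{|x|=r}|E|\ge(1-o(1))\ell$.

Third, the finite sections of $A^{(i)}$ and $A^{(i+1)}$ are positive definite. By Stieltjes' theorem, $c_{i+n}=\int x^n\,d\mu$ for a positive measure $\mu$ on $[0,\infty)$. By (7), the polynomial of degree at most $N$ that approximates $E$ is $\mu$-orthogonal to $1,x,\dots,x^{N+J-i}$. It therefore has at least $N+J-i+1$ positive zeros, and at most $i$ other zeros.

By Hurwitz's theorem, $E$ has finitely many zeros off $[0,\infty)$. It has order zero and $E(0)=1$, so $E(x)=\prod_\nu(1-x/x_\nu)$. Each factor with $x_\nu>0$ has its largest modulus on $|x|=r$ at $x=-r$. Thus $|E(-r)|\sim\max_{|x|=r}|E|$, which proves (S15).

Now (S13) and (S15) give $|f_0-f_{-1}|=e^{-(2+o(1))\ell}$. This is the lower bound in (11). For the upper bound, (S11), (S9) and (S8) give
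$$|fD_J-P_J|\le Cz^m\sum_k|d_k|\,q(k+m+1)\le Cz^mq(2m+C_0+1)=e^{-(1+o(1))\ell}.$$
Dividing by $|D_J|$ proves (11). ∎

**Corollary 5.** The function $\mathcal F$ is continuous by (S1). It is nondecreasing, at least $h$, unbounded and sublinear. So the exact equation has a solution, and every solution is at least $\mathcal F(Kh)\to\infty$.

By (12), $\beta^{(0)}(K\beta)\ge\frac h2e^{cK\beta}>\beta$ for all $\beta\ge h$ when $K$ is large, with $c>0$ fixed. Also, $\beta^{(-1)}(K\beta)\to h$ uniformly on $[h/2,2h]$. This function is continuous for large $K$, because (S12) depends continuously on $b_1$ and our bounds are locally uniform. The intermediate value theorem gives the last claim. ∎

#### G. Proof of Theorem 6

Let $\mathcal A$ be the Banach space of bounded continuous functions on the strip $|\operatorname{Im}x|\le1$ that are holomorphic inside it. The flow $\phi_t$ preserves the strip, and $\operatorname{Re}e^x\ge\frac12e^{\operatorname{Re}x}$ there. For $\|g\|\le1$, the function $\psi=Ug$ is continuous on the strip and holomorphic inside it, with
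$$|\psi(x)|\le\theta(\operatorname{Re}x),\qquad\theta(\xi)=\int_0^\infty\exp\Big(-\frac z2\int_0^te^{\phi_s(\xi)}ds\Big)dt.$$
The function $\theta$ decreases to zero as $\xi\to+\infty$. Since $\phi_t(\xi)\ge\gamma-1$ after time $\log(1+|\xi-\gamma|)$, we also have $\theta(\xi)\le C+\log(1+|\xi|)$.

Differentiating along the flow gives
$$(x-\gamma)\psi'(x)=g(x)-ze^x\psi(x). \tag{S16}$$
Thus $|\psi'(x)|\le C/|x-\gamma|$ on every left half-strip. Near $\gamma$, Cauchy's estimate bounds $\psi'$.

The functions $W\psi$ are therefore equicontinuous on compact subsets of the closed strip. They tend uniformly to zero at its left end by the bound on $\psi'$, and at its right end by the bound on $\psi$. By the Arzelà–Ascoli theorem, $WU$ is compact on $\mathcal A$. Hence
$$\psi_\kappa=U(I-\kappa WU)^{-1}1$$
defines a meromorphic function $\kappa\mapsto\psi_\kappa(0)$ on $\mathbb C$, with Taylor series $\sum T_n\kappa^n$.

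For $\kappa\ge0$ off a discrete set, (S16) gives
$$(\gamma-x)\psi_\kappa'+\kappa W\psi_\kappa-ze^x\psi_\kappa=-1.$$
On $\mathbb R$, the function $\psi_\kappa$ grows at most logarithmically, and its increments $\psi_\kappa(x+w_j)-\psi_\kappa(x)$ are bounded. Dynkin's formula for the process with input rates $\kappa b_j$ yields
$$\mathbb E\big[e^{-zI_t}\psi_\kappa(X_t)\big]=\psi_\kappa(0)-\int_0^t\mathbb Ee^{-zI_s}ds.$$
The left side tends to zero by (S1). So (2) gives $\psi_\kappa(0)=1/(\tau\beta(\kappa))$.

By (S1) again, $1/(\tau\beta(\kappa))$ is finite and continuous on $[0,\infty)$. Any singularities of $\psi_\kappa(0)$ there are thus removable, and the equality holds for all $\kappa\ge0$. The remaining claims follow from the Nuttall–Pommerenke theorem and Mittag-Leffler summation. ∎
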